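\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssym,amsthm,a4wide,hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}

\title[Repulsion and correlation range]{On the optimal repulsion of real determinantal point processes on the sphere with a large finite correlation range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the limit, for a growing number of points, of the expected pair correlation statistic of determinantal processes with constant intensity on $\Sp^d$, $d\ge2$. For every large $R$ we construct real projection kernels for which this limit follows the exact large-scale law of jittered sampling at all scales $s\ge R$, and is of order $s^{d+2}$ as $s\to0$. The coefficient of $s^{d+2}$ exceeds that of the harmonic ensemble by $(b_d+o(1))R^{-2}$, with an explicit $b_d$. We prove that $b_d$ is optimal among all real symmetric kernels of constant intensity, without assuming invariance or continuity. On $\Sp^2$ the best coefficient in this class is $\frac1{32}+\frac{\pi^2}{12R^2}+o(R^{-2})$.
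\end{abstract}

\maketitle

\section{Introduction}

Let $x_1,\dots,x_N$ be points on the unit sphere $\Sp^d$, $d\ge2$, with geodesic distance $\vartheta$. Their \emph{pair correlation statistic} at scale $s$ is
$$G_{s,N}=\frac1N\#\left\{(i,j)\colon i\ne j,\ \vartheta(x_i,x_j)\le sN^{-1/d}\right\}.$$
For independent uniform points, $\E[G_{s,N}]$ tends to $v_ds^d$, where $v_d=\omega_{d-1}/(d\omega_d)$ and $\omega_d$ is the area of $\Sp^d$.

Manskova \cite{Man}, continuing \cite{AZ,BMO}, studied $\G(s)=\lim_{N\to\infty}\E[G_{s,N}]$ for several determinantal processes. Jittered sampling with cells of diameter $O(N^{-1/d})$ gives, for some $R$,
\begin{equation}\label{exact}
\G(s)=v_ds^d-1\qquad\text{for all }s\ge R.
\end{equation}
No Hermitian kernel of constant intensity gives a smaller value. At small scales, however, jittered sampling repels weakly: on $\Sp^2$ its limit is at least of order $s^3$. The harmonic ensemble satisfies
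$$\G(s)\sim c_ds^{d+2}\quad\text{as }s\to0,\qquad c_d=\frac{\omega_{d-1}}{\omega_d}\cdot\frac{(d!/2)^{2/d}}{(d+2)^2},$$
but misses \eqref{exact} by a term of order $1/s$. Both processes have real kernels.

We determine how far these two results can be combined. Let $c_d(R)$ be the infimum of $\liminf_{s\to0}\G(s)/s^{d+2}$ over all sequences of determinantal processes with real symmetric kernels and constant intensity that satisfy \eqref{exact}. We prove that, as $R\to\infty$,
\begin{equation}\label{main}
c_d(R)=c_d+\frac{b_d+o(1)}{R^2},\qquad b_d=\frac{\omega_{d-1}}{\omega_d}\cdot\frac{2\pi^2}{3(d+2)}.
\end{equation}
In particular, \eqref{exact} is compatible with repulsion of order $s^{d+2}$.

Sections 2 and 3 are preparatory. The lower bound is Proposition \ref{lower} in Section 4. It remains true if \eqref{exact} holds at $s=R$ only up to $o(1/R)$. The matching example is Proposition \ref{upper} in Section 5. We do not determine the corresponding optimum for complex kernels.

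\section{Preliminaries and Notation}

We write $\sigma$ for the uniform probability measure on $\Sp^d$ and $\hat f(\xi)=\int f(x)e^{-2\pi ix\cdot\xi}\dd x$. The dimension is fixed, and constants may depend on it. Let $B_r$ be the centred ball of radius $r$ in $\R^d$, and define $\xi_0$ by $|B_{\xi_0}|=1/\omega_d$. Then $(2\pi\xi_0)^d=d!/2$, so that
\begin{equation}\label{constants}
c_d=\frac{dv_d}{d+2}\cdot\frac{4\pi^2\xi_0^2}{d+2},\qquad b_d=\frac{dv_d}{d+2}\cdot\frac{2\pi^2}{3}.
\end{equation}

The value of $b_d$ comes from the number $1/12$ in the next two lemmas. The first concerns Vaaler's function
$$H(t)=\left(\frac{\sin\pi t}{\pi}\right)^2\Bigg(\sum_{n\ne0}\frac{\sgn n}{(t-n)^2}+\frac2t\Bigg).$$
By \cite[Section 2]{Vaaler}, $H$ is odd and entire of exponential type $2\pi$, and $|H|\le1$ on $\R$. Moreover, for $0<|y|<1$ the Fourier transform of $H-\sgn$ is
\begin{equation}\label{vaalerFT}
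\frac{\pi y(1-|y|)\cot\pi y+|y|-1}{\pi iy}.
\end{equation}

\begin{lemma}\label{primal}
We have $H(n)=1$ for positive integers $n$, $0\le1-H(t)\le t^{-3}$ for $t>0$, and
$$\int_0^\infty t\,(1-H(t))\dd t=\frac1{12}.$$
Furthermore, $(1-H)/2=|a|^2$ on $\R$ for a function of the form
\begin{equation}\label{PW}
a(t)=a(0)+t\int_{-1/2}^{1/2}b(y)e^{2\pi ity}\dd y,\qquad b\in L^2.
\end{equation}
\end{lemma}

\begin{proof}
For $t>0$, the partial fraction expansion of $(\pi/\sin\pi t)^2$ gives
$$1-H(t)=\left(\frac{\sin\pi t}{\pi}\right)^2\int_0^\infty e^{-ty}\left(y\coth\frac y2-2\right)\dd y.$$
The bracket in the integral lies in $[0,y^2/6]$, which proves the first two claims. The derivative of \eqref{vaalerFT} at $0$ is $\pi i/3$, so $\int_\R t(\sgn t-H(t))\dd t=1/6$.

An entire function of type $2\pi$ that is bounded and nonnegative on $\R$ equals $|a|^2$ there, with $a$ entire of type $\pi$ \cite[Theorem 7.5.1]{Boas}. The Paley--Wiener theorem applied to $(a(t)-a(0))/t$ gives \eqref{PW}.
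\end{proof}

\begin{lemma}\label{dual}
For every $\varepsilon>0$ there is a real Schwartz function $\psi$ such that $\psi(t)/t\le1$ for $t\ne0$, the support of $\hat\psi$ is compact and disjoint from $[-1,1]$, and
$$-\int_{-\infty}^0\psi(t)\dd t\ge\frac{1-\varepsilon}{12}.$$
\end{lemma}

\begin{proof}
Take $\chi$ with $0\le\chi\le1=\chi(0)$ and $\hat\chi\in C_c^\infty(-1,1)$. For $\delta>0$ put
$$\psi(t)=-t\,\chi(\delta t)\sum_{0<|j|<n}\left(1-\frac{|j|}n\right)e^{2\pi i(1+2\delta)jt}.$$
Then $\hat\psi$ is supported in $|y|\ge1+\delta$, and $\psi(t)/t\le1$ because the Fej\'er kernel is nonnegative. Three integrations by parts give
$$-\int_{-\infty}^0\psi(t)\dd t=\sum_{0<|j|<n}\frac{1-|j|/n}{4\pi^2j^2}+O_n(\delta).$$
The sum tends to $1/12$. Choose $n$ large and then $\delta$ small.
\end{proof}

\section{Determinantal point processes}

For background we refer to \cite{HKPV}. A \emph{kernel of constant intensity} $N$ is a function
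$$K(x,y)=\sum_i\mu_i\varphi_i(x)\overline{\varphi_i(y)},\qquad0\le\mu_i\le1,$$
with $\varphi_i$ orthonormal in $L^2(\sigma)$ and $\sum_i\mu_i|\varphi_i|^2=N$ almost everywhere. It defines a determinantal process with $N$ points on average, and with exactly $N$ points if $K$ is a projection. We call $K$ \emph{real} if the $\varphi_i$ are real. In all cases $k=K/N$ has the form $k(x,y)=\langle u(x),u(y)\rangle$ with unit vectors $u(x)\in\ell^2$, and
\begin{equation}\label{EG}
\E[G_{s,N}]=N\iint_{\vartheta(x,y)\le sN^{-1/d}}\left(1-|k(x,y)|^2\right)\dd\sigma(x)\dd\sigma(y).
\end{equation}

A \emph{profile} is a pointwise limit $\G$ of \eqref{EG} along a sequence of such kernels with $N\to\infty$. It is a \emph{real profile} if the kernels are real. The functions \eqref{EG} are locally Lipschitz in $s$, uniformly in $N$, so every sequence has a subsequence with a profile. We put
$$c(\G)=\liminf_{s\to0}\frac{\G(s)}{s^{d+2}},\qquad D(s)=\G(s)-(v_ds^d-1).$$
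The function $D$ is nonincreasing. It is nonnegative because $N\iint|k|^2=N^{-1}\sum\mu_i^2\le1$. Thus \eqref{exact} is equivalent to $D(R)=0$.

From now on the sphere is dilated to radius $N^{1/d}$, so that its volume is $N\omega_d$. Let $\E_r$ denote the average over a uniformly random pair $(x,y)$ at distance $r$, and set
$$w=1-|k(x,y)|^2,\qquad\phi_N(r)=\E_r[w].$$

\begin{lemma}\label{compact}
Let $\G$ be a profile with $c(\G)<\infty$. Along a subsequence, $\phi_N$ converges locally uniformly to a continuous function $\phi$. The limit $A=\lim_{r\to0}\phi(r)/r^2$ exists, and
\begin{equation}\label{Gphi}
\G(s)=\frac1{\omega_d}\int_{B_s}\phi(|x|)\dd x,\qquad c(\G)=\frac{dv_d}{d+2}A.
\end{equation}
There is also a nondecreasing function $\eta$ with $\eta(0+)=0$ such that, locally uniformly in $r$,
\begin{equation}\label{fourth}
\E_r[w^2]\le r^2\eta(r)+o(1)\qquad\text{as }N\to\infty.
\end{equation}
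\end{lemma}

\begin{proof}
Let $p_x$ be the projection onto the line spanned by $u(x)$. In the Hilbert--Schmidt norm, $\|p_x\|=1$ and $\|p_x-p_y\|^2=2w$. Rotating a spherical triangle with sides $r,r',r''$ at random, we get
$$\phi_N(r)^{1/2}\le\phi_N(r')^{1/2}+\phi_N(r'')^{1/2}.$$
For fixed $s$ and large $N$, isosceles triangles give
$$\sup_{[0,s]}\phi_N\le4\inf_{[s/2,s]}\phi_N\le Cs^{-d}\,\E[G_{s,N}].$$
Since $c(\G)<\infty$, these two inequalities make $\phi_N^{1/2}$ asymptotically equicontinuous. A subsequence therefore converges locally uniformly to a continuous subadditive function $\phi^{1/2}$ vanishing at $0$. By subadditivity, $\phi(r)/r^2$ tends to its supremum $A$ as $r\to0$. Now \eqref{EG} gives \eqref{Gphi}, and so $A<\infty$.

Let $z$ be the midpoint of $x$ and $y$. Then $\|p_x+p_y-2p_z\|\ge2-\sqrt{4-2w}\ge w/2$. By the parallelogram law,
$$\tfrac14\E_r[w^2]\le\E_r\|p_x+p_y-2p_z\|^2=8\phi_N(r/2)-2\phi_N(r).$$
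Since $4\phi(r/2)-\phi(r)=o(r^2)$, this proves \eqref{fourth}.
\end{proof}

\section{Real ensembles}

The most repulsive process has been identified in classes with symmetry. Biscio and Lavancier \cite{BL} treat real translation-invariant kernels on $\R^d$, and \cite{MNPR} treats isotropic kernels on $\Sp^d$; see also \cite{BMO}. Compactly supported kernels are studied in \cite{BL} as well. A nonzero translation-invariant kernel of compact support is never a projection, since its Fourier transform is entire. We therefore allow kernels without any symmetry.

\begin{prop}\label{lower}
Let $d\ge2$.
\begin{enumerate}
\item Every real profile satisfies $c(\G)\ge c_d$. Equality holds only for the profile of the harmonic ensemble.
\item For every $\varepsilon>0$ there are $R_0,\delta>0$, depending only on $d$ and $\varepsilon$, such that every real profile with $D(R)\le\delta/R$ for some $R\ge R_0$ satisfies
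$$c(\G)\ge c_d+(1-\varepsilon)\frac{b_d}{R^2}.$$
\end{enumerate}
\end{prop}

Replacing $u(x)$ by $\pm u(x)$ does not change the process, so a direct average of $k$ carries no information. We first make the signs consistent. The idea is that of orienting a line field of finite Dirichlet energy \cite{BZ}, with \eqref{fourth} in place of Sobolev regularity.

\begin{lemma}\label{signs}
In Lemma \ref{compact}, assume that the kernels are real. Then there is an even function $g\colon\R^d\to[0,1]$ such that
$$\int g=\frac1{\omega_d},\qquad A\ge\frac{4\pi^2\omega_d}{d}\int|\xi|^2g(\xi)\dd\xi,$$
and such that $\gamma=\omega_d\hat g$ satisfies $\gamma(x)^2\le1-\phi(|x|)$.
\end{lemma}

\begin{proof}
Call a pair of points \emph{bad} if $|k|\le1/2$. By \eqref{fourth}, a random pair at distance $r$ is bad with probability at most $2r^2\eta(r)+o(1)$.

If no side of a triangle is bad, the product of the three values of $k$ is positive. Otherwise we could change the signs of the three unit vectors so that all their scalar products are less than $-1/2$. Their sum would then have negative squared norm.

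Divide the geodesic from $x$ to $y$ into $2^j$ equal parts. Let $\chi_j(x,y)$ be the product of the signs of $k$ over the $2^j$ consecutive pairs, counting $0$ as positive. Put $\gamma_{N,j}(r)=\E_r[\chi_jk]$. By Cauchy--Schwarz, $\gamma_{N,j}^2\le1-\phi_N$.

We have $\chi_j=\chi_0$ unless a consecutive pair at one of the levels $0,\dots,j$ is bad. This has probability at most
$$\sum_{i=0}^j2^i\cdot2\cdot4^{-i}r^2\eta(r)+o(1)\le4r^2\eta(r)+o(1).$$
Since $1-|k|\le(w+w^2)/2$, it follows that
$$1-\gamma_{N,j}(r)\le\tfrac12\phi(r)+9r^2\eta(r)+o(1).$$
Take weak-$*$ limits in $L^\infty$ along subsequences, first as $N\to\infty$ and then as $j\to\infty$. Regard the limit as a radial function $\gamma$ on $\R^d$. Almost everywhere,
\begin{equation}\label{gamma}
\gamma(x)^2\le1-\phi(|x|),\qquad1-\gamma(x)\le\tfrac12\phi(|x|)+9|x|^2\eta(|x|).
\end{equation}
By \eqref{Gphi} and $D\ge0$, the integral of $1-\phi(|x|)$ is at most $\omega_d$. Hence $\gamma\in L^2$.

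Let $f\in C_c(\R^d)$ be real. Transfer it to the sphere by the exponential map at a point $o$, and rotate $o$ and $f$ together at random. Applying $0\le K\le1$ to $f(x)\chi_j(o,x)$, we get, with respect to volume,
\begin{equation}\label{form}
0\le\iint f(x)f(y)\,\chi_j(o,x)\chi_j(o,y)\,k(x,y)\le\omega_d\int f^2.
\end{equation}
Divide the triangle $oxy$ into $4^j$ triangles by repeatedly joining midpoints. For large $N$ their sides are at most $C_f2^{-j}$. If no side is bad, multiplying over all small triangles gives $\chi_j(o,x)\chi_j(o,y)=\chi_j(x,y)$. The probability that some side is bad is at most $6C_f^2\,\eta(C_f2^{-j})+o(1)$, which vanishes in our iterated limit.

Now average \eqref{form} over the rotation. In polar coordinates, the weight multiplying $\gamma_{N,j}(r)$ converges in $L^1(\mathrm dr)$ to its Euclidean counterpart. We obtain
$$0\le\iint f(x)f(y)\gamma(x-y)\dd x\dd y\le\omega_d\int f^2.$$
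Thus $g=\hat\gamma/\omega_d$ takes values in $[0,1]$. As $\gamma$ is bounded and $g\ge0$, the function $g$ is integrable, and $\gamma$ has the continuous version $\omega_d\hat g$. The second inequality in \eqref{gamma} gives $\gamma(0)=1$ and, by Fatou's lemma, the bound on the second moment of $g$.
\end{proof}

What remains is a refinement of the bathtub argument of Li and Yau \cite{LY}. That localisation in space improves this argument was observed by Melas \cite{Melas}.

\begin{proof}[Proof of Proposition \ref{lower}]
We may assume $c(\G)<\infty$. Put $B=B_{\xi_0}$. By Lemma \ref{signs},
\begin{equation}\label{AX}
A\ge\frac{4\pi^2\xi_0^2}{d+2}+\frac{4\pi^2\omega_d}{d}X,\qquad X=\int(|\xi|^2-\xi_0^2)(g-\one_B)\dd\xi.
\end{equation}
The integrand of $X$ is nonnegative, so $c(\G)\ge c_d$. Equality forces $g=\one_B$. Then $\int\gamma^2=\omega_d$, and hence $1-\phi=\gamma^2$. This yields
\begin{equation}\label{harm}
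D(s)=d\int_{2\pi\xi_0s}^\infty J_{d/2}(y)^2\,\frac{\mathrm dy}{y},
\end{equation}
which is the profile of the harmonic ensemble \cite[Section 5]{Man}.

For the second claim, take $\psi$ from Lemma \ref{dual} with $\varepsilon/2$ in place of $\varepsilon$. Let $\zeta\colon\R^d\to[0,1]$ be a smooth radial cutoff equal to $1$ near $\partial B$. Choose its support so close to $\partial B$ that $|y||\xi|/\xi_0>1$ for all $y\in\operatorname{supp}\hat\psi$ and $\xi\in\operatorname{supp}\zeta$. Put
$$t(\xi)=\frac{R(|\xi|^2-\xi_0^2)}{2\xi_0},\qquad\Psi(\xi)=\zeta(\xi)\psi(t(\xi)).$$
Since $\Psi/t\le1$ and $t(g-\one_B)\ge0$,
$$\frac{R}{2\xi_0}X\ge\int\Psi g-\int_B\Psi.$$
In what follows, constants may depend on $\varepsilon$. Polar coordinates give
$$-\int_B\Psi\ge\frac{|\partial B|}{R}\cdot\frac{1-\varepsilon/2}{12}-\frac{C}{R^2},\qquad\|\Psi\|_2\le CR^{-1/2}.$$
Write $\psi$ as a Fourier integral. For $|x|\le R$, the phases $yt(\xi)-x\cdot\xi$ that occur in $\hat\Psi(x)$ have gradients of length at least $R/C$. Integration by parts gives $\hat\Psi(x)=O(R^{-d-2})$ there. Outside this ball,
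$$\int_{|x|>R}\gamma^2\le\omega_d-\int_{B_R}(1-\phi(|x|))\dd x=\omega_dD(R).$$
By Plancherel's theorem, $|\int\Psi g|\le CR^{-2}+C(D(R)/R)^{1/2}$. Since $\xi_0|\partial B|=d/\omega_d$, we arrive at
$$\omega_dX\ge\frac{d}{6R^2}\left(1-\frac\varepsilon2-\frac CR-C\sqrt{RD(R)}\right).$$
The claim follows from \eqref{AX}, \eqref{Gphi} and \eqref{constants}.
\end{proof}

\begin{remark}
By \eqref{harm}, the harmonic ensemble has $D(s)\sim d/(2\pi^2\xi_0s)$. So the constant $\delta$ has to be small. The restriction to real kernels is also necessary in the second claim: the spherical ensemble on $\Sp^2$ has $c(\G)=c_2=1/32$ and $D(s)=e^{-s^2/4}$ \cite{AZ,Man}.
\end{remark}

\section{Finite-range ensemble}

Local trigonometric bases \cite{CM,DJJ} provide smooth projections of finite range. To match Proposition \ref{lower}, we need in addition a constant diagonal, and a frequency density that follows Vaaler's function across the boundary of a ball.

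\begin{prop}\label{upper}
Let $d\ge2$. For every sufficiently large $R$ there are real projection kernels $K_N$ on $\Sp^d$, $N=1,2,\dots$, of rank and constant intensity $N$, such that $\G(s)=\lim_{N\to\infty}\E[G_{s,N}]$ exists for all $s$ and
$$\G(s)=v_ds^d-1\quad\text{for }s\ge R,\qquad\lim_{s\to0}\frac{\G(s)}{s^{d+2}}\le c_d+\frac{b_d+o(1)}{R^2}.$$
Here $o(1)$ tends to $0$ as $R\to\infty$.
\end{prop}

We first work in $\R^d$. A large ball of frequencies is cut into thin columns, whose ends are replaced by pieces of tangent planes. Opposite ends are then translates of each other, so each symmetric family of columns tiles by a lattice. This survives a smoothing of the ends by Vaaler's function, and it produces orthonormal translates.

Let $M$ be a large integer, and put
$$\ell=M^3,\qquad L=M^4,\qquad\lambda=M^{100}.$$
These will be the width of the columns, the spatial period and the radius of the ball. The range will be about $M$. Constants below do not depend on $M$.

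\subsection*{The columns}
Fix a smooth $\beta\colon\R\to[0,1]$ with $\beta(t)=0$ for $t\le-1$ and $\beta(t)^2+\beta(-t)^2=1$. We use windows of the kind found in \cite{CM,DJJ}:
$$E_0(t)=\beta(\ell-|t|),\qquad E_m(t)=(i\sgn t)^m\beta(|t|-m\ell)\,\beta((m+1)\ell-|t|)\quad(m\ge1).$$
For $m=(m_2,\dots,m_d)\in\Z_{\ge0}^{d-1}$ and $\xi=(\xi_1,\xi')$, put $E_m(\xi')=\prod_{j\ge2}E_{m_j}(\xi_j)$.

\begin{lemma}\label{windows}
With $q'$ ranging over $2\ell\Z^{d-1}$,
$$\sum_{q'}E_m(\xi'+q')\overline{E_n(\xi'+q')}=\delta_{mn},\qquad\sum_mE_m(\xi'+q')\overline{E_m(\xi')}=\delta_{q'0}.$$
\end{lemma}

\begin{proof}
It suffices to show, in one variable, that the matrix $(E_m(t+q))_{q\in2\ell\Z,\,m\ge0}$ is unitary. If $\operatorname{dist}(t,\ell\Z)\ge1$, each row and column has exactly one nonzero entry, of modulus $1$.

Otherwise $t+2\ell\Z$ consists of points $\pm m\ell+y$, with $|y|<1$ and $m$ of fixed parity. The case $m=0$ gives the block $(1)$. For $m\ge1$, the two rows are supported in the columns $m-1,m$. Up to unimodular factors they are $(\beta(-y),i\beta(y))$ and $(\beta(y),-i\beta(-y))$, which are orthonormal.
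\end{proof}

Extend $|t|-\ell/2$ from $[-\ell,\ell]$ with period $2\ell$, and convolve it with a fixed smooth even probability density on $[-1,1]$. The result $Z$ is even and satisfies
$$Z(t+\ell)=-Z(t),\qquad|Z|\le\ell/2,\qquad|Z'|\le1.$$
Fix also a smooth odd function $\kappa$ with $0\le\kappa'\le1$, $\kappa(t)=t$ on $[0,1/2]$ and $\kappa=1$ on $[2,\infty)$. Multiplying the function $a$ of Lemma \ref{primal} by a unimodular constant, we may assume $a(-M)=1$. Then $a(M\kappa(t))$ equals $1$ for $t\le-2$ and $0$ for $t\ge2$. Its squared modulus $P(t)$ satisfies the quadrature mirror condition of wavelet theory,
\begin{equation}\label{qmf}
P(t)+P(-t)=1.
\end{equation}

Given $m$, let $p_j=(m_j+\frac12)\ell$ for $j\ge2$. Call $m$ \emph{active} if $|p'|\le\lambda-d\ell$. In that case put $p_1=(\lambda^2-|p'|^2)^{1/2}$ and $\theta=p/\lambda$, and let $h$ be a multiple of $1/L$ nearest to $p_1$. Define
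$$t_m(\xi)=\theta_1(|\xi_1|-h)+\sum_{j\ge2}(-1)^{m_j}\theta_jZ(\xi_j).$$
Let $\alpha_m(\xi)$ be $a(M\kappa(t_m(\xi)))$ for $\xi_1\ge0$, and the complex conjugate of this expression for $\xi_1<0$. For inactive $m$, put $\alpha_m=0$. Each $\alpha_m$ is $2\ell$-periodic in $\xi_2,\dots,\xi_d$.

For active $m$ we have $\theta_1h\ge\frac32d\ell$, while the sum in $t_m$ has modulus at most $\frac12d\ell-2$. With $\nu=d\ell/(2\theta_1)$, this gives
\begin{equation}\label{ends}
\alpha_m=1\ \text{ if }|\xi_1|\le h-\nu,\qquad\alpha_m=0\ \text{ if }|\xi_1|\ge h+\nu,\qquad\nu\le\min\left(h/3,\sqrt{d\ell\lambda}\right).
\end{equation}
If $E_m(\xi')\ne0$ and $||\xi_1|-h|\le\nu$, then $|\xi|^2=\lambda^2+O(\ell\lambda)$. So for a suitable $C$, all such points lie in the shell
$$\Sigma=\{\xi\colon||\xi|-\lambda|\le C\ell\}.$$
Inactive columns satisfy $|\xi'|\ge\lambda-O(\ell)$. After enlarging $C$, we therefore have for every $m$
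\begin{equation}\label{offshell}
\alpha_m(\xi)=\one_{B_\lambda}(\xi)\qquad\text{if }E_m(\xi')\ne0\text{ and }\xi\notin\Sigma.
\end{equation}

The function $F_m=\alpha_mE_m$ is smooth and compactly supported, and $F_m(-\xi)=\overline{F_m(\xi)}$. For active $m$, consider the lattice
$$\Gamma_m=\{(2hn_1,\ell n_2,\dots,\ell n_d)\colon n_1,\dots,n_d\in\Z\text{ have the same parity}\}.$$
Its dual $\Lambda_m$ contains $L\Z^d$. Define the real function $f_m$ by $\hat f_m=(\operatorname{covol}\Gamma_m)^{-1/2}F_m$.

\begin{lemma}\label{system}
The functions $f_m(\cdot-z)$, with $m$ active and $z\in\Lambda_m$, are orthonormal. For $|x|\ge r:=M/2+M^{3/4}$ and every $J$, the function $f_m$ and each of its derivatives are $O(|x|^{-J})$, uniformly in $m$ and $M$.
\end{lemma}

\begin{proof}
For fixed $m$, orthonormality means that $\sum_{q\in\Gamma_m}|F_m(\xi+q)|^2=1$. We may assume $0\le\xi_1<2h$. By \eqref{ends}, only $n_1=0$ and $n_1=-1$ contribute. In the first case $t_m(\xi+q)=t_m(\xi)$. In the second case all $n_j$ are odd, so $t_m(\xi+q)=-t_m(\xi)$. By Lemma \ref{windows}, the sum is $P(t_m(\xi))+P(-t_m(\xi))$, which equals $1$ by \eqref{qmf}.

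For $m\ne n$, a scalar product is the integral of $E_m\overline{E_n}$ against a function that is $2\ell$-periodic in $\xi'$. It vanishes by Lemma \ref{windows}.

To prove the decay, split $F_m$ using $\beta(\xi_1)^2+\beta(-\xi_1)^2=1$. By symmetry it suffices to treat the first part. By \eqref{ends} it equals
$$\beta(\xi_1)^2\,\beta(2h-\xi_1)\,E_m(\xi')\,a(M\kappa(t_m(\xi))),$$
where $|\xi_1|$ may be replaced by $\xi_1$ in $t_m$. Insert \eqref{PW} into the Fourier inversion formula. This gives oscillatory integrals with phases
$$x\cdot\xi+My\,\kappa(t_m(\xi)),\qquad|y|\le1/2.$$
Since $|\nabla t_m|\le1$, the gradient has length at least $T=|x|-M/2\ge M^{3/4}$. Higher derivatives of the phase are $O(M)$. The amplitude, its derivatives and the volume of its support are bounded by fixed powers of $M$. Each integration by parts gains a factor
$$O(T^{-1}+MT^{-2})=O(T^{-2/3})=O(|x|^{-1/2}).$$
This proves the claim, since differentiation in $x$ only adds factors $O(\lambda)$.
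\end{proof}

\subsection*{Density and energy}
For an $L\Z^d$-invariant system of real functions $f$, put
$$\rho=\sum_ff^2,\qquad\tau=\sum_f\nabla f\otimes\nabla f.$$
We write $\langle\cdot\rangle$ for the mean over a period and $\|\cdot\|_2$ for the corresponding norm. The Wiener norm $\|\cdot\|_W$ is the sum of the moduli of the Fourier coefficients.

\begin{lemma}\label{energy}
For the system of Lemma \ref{system}, define $\lambda_*$ by $|B_{\lambda_*}|=\langle\rho\rangle$ and put $e=\rho/\langle\rho\rangle-1$. Then $\lambda_*=\lambda+O(\ell)$, and for a constant $\tau_0=O(\lambda^{d+2})$,
\begin{gather}
\|e\|_W\le C\ell/\lambda,\qquad\|e\|_2\le C(\ell/\lambda)^{9/8},\qquad\|\tau-\tau_0I\|_\infty\le C\ell\lambda^{d+1},\label{density}\\
\frac{\langle\tr\tau\rangle}{d\langle\rho\rangle}\le\frac{4\pi^2\lambda_*^2}{d+2}+\frac{2\pi^2}{3M^2}+O(M^{-3}).\label{kinetic}
\end{gather}
\end{lemma}

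\begin{proof}
By Poisson summation, the Fourier coefficients of $\rho$ and $\tau$ at $q\in L^{-1}\Z^d$ are
$$\int W_q\quad\text{and}\quad4\pi^2\int(\xi+q)\otimes\xi\;W_q,\qquad\text{where }W_q(\xi)=\sum_{m\colon q\in\Gamma_m}F_m(\xi+q)\overline{F_m(\xi)}.$$
Each $\xi$ lies in boundedly many supports, and the support of $F_m$ meets each coset of $\Gamma_m$ in boundedly many points. Hence $\sum_q|W_q|\le C$. We claim that $W_0-\one_{B_\lambda}$ vanishes outside $\Sigma$, and that for $q\ne0$ the function $W_q$ vanishes outside
\begin{equation}\label{slab}
\Sigma\cap\left\{|\xi_j+q_j/2|\le C\sqrt{\ell\lambda}\right\}
\end{equation}
for some $j=j(q)$.

Suppose that $q_1\ne0$. By \eqref{ends}, a nonzero term requires $|q_1|=2h$ and $|\xi_1+q_1/2|\le\nu$. This gives \eqref{slab} with $j=1$.

Suppose that $q_1=0$. Only $q'\in2\ell\Z^{d-1}$ occur, and then $\alpha_m(\xi+q)=\alpha_m(\xi)$. By \eqref{offshell} and Lemma \ref{windows}, $W_q=\delta_{q0}\one_{B_\lambda}$ outside $\Sigma$. If $q_j\ne0$, two points $\xi_j$ and $\xi_j+q_j$ in the support of $E_{m_j}$ have opposite signs and satisfy $|2\xi_j+q_j|\le\ell+2$. This proves the claim.

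The shell has volume $O(\ell\lambda^{d-1})$. A slab of width $t$ contains a proportion $O(\sqrt{t/\lambda})$ of it. So the Fourier coefficients of $e$ have absolute sum $O(\ell/\lambda)$, and each is $O((\ell/\lambda)^{5/4})$. Parseval's identity gives the bound on $\|e\|_2$. The estimates for $\tau$ and $\lambda_*$ follow from the volume of the shell.

To prove \eqref{kinetic}, we estimate
$$Y=\int_\Sigma(|\xi|^2-\lambda^2)(W_0-\one_{B_\lambda})\dd\xi.$$
The integrand is nonnegative, because $0\le W_0\le1$, and it is $O(\ell\lambda)$. So the region $|\xi_1|\le\lambda M^{-9}$ contributes $O(\lambda^dM^{-3})$.

In the rest of $\Sigma$, every $m$ with $E_m(\xi')\ne0$ satisfies $\lambda^2-|p'|^2=\xi_1^2+O(\ell\lambda)$. It is therefore active, and $|\xi_j|-p_j=O(M^{12})$ for all $j$. By Taylor's formula,
$$y:=|\xi|-\lambda=\sum_{j=1}^d\theta_j(|\xi_j|-p_j)+O(M^{24}/\lambda).$$
Hence $t_m(\xi)=y+O(1)$, and the integrand vanishes unless $|y|\le C$.

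The points with $\operatorname{dist}(\xi_j,\ell\Z)<1$ for some $j\ge2$ form a proportion $O(1/\ell+\sqrt{\ell/\lambda})$ of each sphere in the shell. Indeed, the density of $|\xi_j|$ on a sphere is monotone. These points contribute $O(\lambda^dM^{-3})$.

At the remaining points, $(-1)^{m_j}Z(\xi_j)=|\xi_j|-p_j$, so $t_m(\xi)=y+O(M^{-4})$. Since $P'=O(M)$ by Bernstein's inequality, $W_0=P(y)+O(M^{-3})$ there. By Lemma \ref{primal},
$$\int_\R y\left(P(y)-\one_{y<0}\right)\dd y=\int_0^2y\left(1-H(M\kappa(y))\right)\dd y\le\frac1{12M^2}+O(M^{-3}).$$
In polar coordinates we conclude that
$$Y\le2\omega_{d-1}\lambda^d\left(\frac1{12M^2}+O(M^{-3})\right)=|B_\lambda|\left(\frac d{6M^2}+O(M^{-3})\right).$$
Finally, $W_0$ and $\one_{B_{\lambda_*}}$ have the same integral. Therefore
$$\int|\xi|^2(W_0-\one_{B_{\lambda_*}})=\int(|\xi|^2-\lambda^2)(W_0-\one_{B_{\lambda_*}})\le Y,$$
which gives \eqref{kinetic}.
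\end{proof}

\subsection*{Exact range and constant intensity}
We now remove the tails of the functions, and then the fluctuation of $\rho$.

\begin{lemma}\label{truncate}
For large $M$ there is an $L\Z^d$-invariant orthonormal system of smooth real functions, each supported in a ball of radius $r+2$, for which the conclusions of Lemma \ref{energy} hold.
\end{lemma}

\begin{proof}
Call a quantity negligible if it is $O(M^{-J})$ for every $J$. Multiply $f_m$ by a cutoff with bounded derivatives that equals $1$ on $B_r$ and is supported in $B_{r+1}$. The translates define functions $g_1,\dots,g_n$ on $\R^d/L\Z^d$, with $n\le M^C$. By Lemma \ref{system}, their Gram matrix differs negligibly from the identity.

Go through the pairs $i<j$ for which $\varepsilon_{ij}=\int g_ig_j\ne0$. For each pair, take a unit ball centred at a common point of the two supports. Place in it $n^2$ disjointly supported copies of a fixed bump function, scaled to width comparable to $n^{-2}$. Their span contains a real unit vector $v_{ij}$ orthogonal to $g_1,\dots,g_n$ and to all vectors chosen before, since there are fewer than $n^2$ conditions. Each derivative of $v_{ij}$ is bounded by a power of $M$.

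Add $|\varepsilon_{ij}|^{1/2}v_{ij}$ to $g_i$ and $-\sgn(\varepsilon_{ij})|\varepsilon_{ij}|^{1/2}v_{ij}$ to $g_j$. The resulting functions are orthogonal, and we normalise them. Since $L>4(r+2)$, they lift to an orthonormal system on $\R^d$ with the required supports. The changes in $\rho$, $\tau$ and each of their derivatives are negligible, and hence so are the changes in the Wiener norm.
\end{proof}

\begin{lemma}\label{model}
For every sufficiently large $R$ there is a periodic, locally finite, orthonormal system of real $C^1$ functions $f$ on $\R^d$, with supports of diameter at most $R$ and with $\sum f^2=1/\omega_d$, that has the following property. Let $k(x,y)=\omega_d\sum f(x)f(y)$, and let $\phi(t)$ be the mean of $1-k(x,x+y)^2$ over a period in $x$ and over $|y|=t$. Then
$$\lim_{t\to0}\frac{\phi(t)}{t^2}\le\frac{4\pi^2\xi_0^2}{d+2}+\frac{2\pi^2+o(1)}{3R^2}.$$
\end{lemma}

\begin{proof}
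Start from Lemma \ref{truncate}. We flatten $\rho$ by a map with prescribed Jacobian, in the spirit of \cite{DM}. For a periodic function $v$ of mean zero, let $S(v)$ be the Hessian of $\Delta^{-1}v$. Its entries are obtained from $v$ by Fourier multipliers of modulus at most $1$. We have
$$\det(I+S(v))=1+v+Q(v),$$
where $Q(v)$ is a sum of minors of order at least two. These are divergences, so $Q(v)$ has mean zero.

The Wiener norm is submultiplicative and $\|e\|_W$ is small. By the contraction principle, $v=e-Q(v)$ has a real solution with $\|v\|_W\le2\|e\|_W$. As $\|Q(v)\|_2\le C\|v\|_W\|v\|_2$, we also get $\|v\|_2\le2\|e\|_2$. Thus $\Phi(x)=x+\nabla\Delta^{-1}v(x)$ is a $C^1$ diffeomorphism commuting with the periods, and
$$\Phi'=I+S(v)=I+O(\ell/\lambda),\qquad\det\Phi'=\rho/\langle\rho\rangle.$$

Replace each $f$ by $\big(f\sqrt{\langle\rho\rangle/\rho}\big)\circ\Phi^{-1}$. The new system is orthonormal, its sum of squares is $\langle\rho\rangle$, and its supports have diameter at most $(1+o(1))M$. Its normalised kernel is the scalar product of the values of $u\circ\Phi^{-1}$, where $u=(f/\sqrt\rho)_f$ is formed from the old system. Since $|u|=1$ and $|u'y|^2\le y^{\mathsf T}\tau y/\rho$, the limit $A$ of $\phi(t)/t^2$ for this kernel exists and satisfies
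$$A\le\frac{\left\langle\tr\left(\tau\,(I+S(v))^{-2}\right)\right\rangle}{d\langle\rho\rangle}.$$
Expand $(I+S)^{-2}=I-2S+O(|S|^2)$, and use $\langle S(v)\rangle=0$ and \eqref{density}. The right-hand side differs from the left-hand side of \eqref{kinetic} by at most
$$C\lambda^2\left(\frac\ell\lambda\|v\|_2+\|v\|_2^2\right)\le C\ell^2(\ell/\lambda)^{1/8}=O(M^{-6}).$$

Finally, dilate space by $\lambda_*/\xi_0$, preserving $L^2$ norms. The sum of squares becomes $1/\omega_d$, and $A$ is multiplied by $(\xi_0/\lambda_*)^2$. By \eqref{kinetic}, this proves the lemma for a sequence of values $R_M\sim M^{101}/\xi_0$. Since $R_{M+1}/R_M\to1$, it holds for all large $R$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{upper}]
Fix $R$ and the system of Lemma \ref{model}. By Vitali's theorem, finitely many disjoint caps of angular radius at most $\varepsilon$ cover all but a proportion $\varepsilon$ of the sphere. Let $\varepsilon\to0$ sufficiently slowly as $N\to\infty$, so that on the sphere of radius $N^{1/d}$ the smallest radius of these caps tends to infinity. The azimuthal equal-area map identifies each cap with a Euclidean ball, with bi-Lipschitz constant $1+o(1)$.

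Transfer to each cap those functions whose supports lie in the corresponding ball. We obtain $n$ orthonormal functions on the sphere. Their sum of squares $\rho_N$ is at most $1/\omega_d$, with equality at all points that are farther than $2R$ from the complement of the caps.

The integral of $1/\omega_d-\rho_N$ is the nonnegative integer $N-n$. If it is positive, divide the sphere into $N-n$ sets on each of which this integral is $1$. On each set take the function $\pm(1/\omega_d-\rho_N)^{1/2}$, extended by zero. The range of a nonatomic $\R^n$-valued measure is convex, by Lyapunov's theorem, so the signs can be chosen measurably to make this function orthogonal to the first $n$. We now have $N$ real orthonormal functions with constant sum of squares. Let $K_N$ be the projection onto their span.

Fix $s$. For all $x$ outside a set of volume $o(N)$, the function $K_N(x,\cdot)/N$ agrees within distance $s$ of $x$ with the transferred periodic kernel $k$. Hence \eqref{EG} converges to
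$$\G(s)=\frac1{\omega_d}\int_{B_s}\phi(|y|)\dd y.$$
We have $k(x,y)=0$ for $|x-y|>R$, and $\int k(x,y)^2\dd y=\omega_d$ by orthonormality. So $\G(s)=v_ds^d-1$ for $s\ge R$. The estimate as $s\to0$ follows from Lemma \ref{model} and \eqref{constants}.
\end{proof}

Propositions \ref{lower} and \ref{upper} together prove \eqref{main}. On $\Sp^2$, the profile of the new ensemble equals $s^2/4-1$ for $s\ge R$, as for jittered sampling. Near $0$ it is asymptotic to
$$\left(\frac1{32}+\frac{\pi^2+o(1)}{12R^2}\right)s^4,$$
compared with $s^4/32$ for the harmonic ensemble and $s^2/4$ for independent points.

\end{document}
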